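\documentclass[12pt]{amsart}
\usepackage{geometry}
\usepackage{natbib}
\usepackage{amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title[Counting backward steps]{Counting the backward steps of the preconditioned Lasso when $p>n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a design with full column rank, the Puffer preconditioned Lasso soft thresholds the least squares estimator \citep{rohe}. Its path never readmits a variable and has at most $p+1$ linear pieces. This note asks how much of that survives when $p>n$. The answer is governed by $d=p-n+1$. Theorem 1 shows that every $n\times p$ design can be preconditioned into a backward elimination if and only if $p\le n+1$. Theorem 2 shows that the longest Puffer path has $(\Theta(p/d))^d$ pieces when $d\le p/4$. Theorem 3 gives one design on which \emph{every} preconditioner leaves $(\Omega(p/d))^{\lfloor d/2\rfloor-7}$ pieces for some response. Preconditioning destroys the exponentially long path of \citet{mairal}; by Theorem 3, there are designs with $p<1.06\,n$ whose paths remain exponentially long however they are preconditioned.
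\end{abstract}

\maketitle

\section{Introduction}

In numerical linear algebra, a preconditioner is judged by how many steps remain after it is applied. Preconditioners for the Lasso have instead been judged by their statistical properties \citep{wauthier,jia,nouraie}. Yet they can also remove steps. The path of the ordinary Lasso can have $(3^p+1)/2$ linear pieces \citep{mairal}, and the design that attains this number is square and invertible. For any design with full column rank, \citet{rohe} showed that the Puffer preconditioner turns the Lasso into soft thresholding of the ordinary least squares (OLS) estimator. As the penalty grows, the variables leave and never return, so the same path collapses to at most $p+1$ pieces. Rohe reads this as backward elimination. For $p>n$ he relates the preconditioned Lasso to ridge regression, and he cautions that the analogy becomes imperfect.

This paper asks whether some preconditioner restores backward elimination when $p>n$ and, if none does, how many steps are unavoidable. One extra column can always be absorbed, by a weighted version of the Puffer transformation. Two cannot. Beyond that, the worst-case number of steps grows like $(p/d)^{\Theta(d)}$, where $d=p-n+1$, both for the Puffer transformation and for the best preconditioner. The results are algebraic and involve no model for the response.

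Earlier work fixes the loss function. Conditions for a nested path, such as the positive cone condition and diagonal dominance, concern designs with full column rank \citep{efron,meinshausen}. Path lengths have been bounded for support vector machines \citep{gartner}, for the weighted fused Lasso \citep{bento}, and for the Lasso with a randomly perturbed design \citep{li}. The closest relatives of Theorem \ref{all} are in linear programming, where one instance can defeat every shadow pivot rule started from a given vertex \citep{black}, or every self-concordant barrier \citep{allamigeon}. Those results do not cover the present problem, in which the preconditioner chooses an arbitrary quadratic form and no starting vertex is prescribed.

\subsection{Preliminaries}

Let $Y\in\R^n$, and let $\X\in\R^{n\times p}$ have rank $n\le p$ and columns $x_j$. Throughout,
\[d=p-n+1.\]
A \emph{preconditioner} is an invertible matrix $F\in\R^{n\times n}$. It may depend on $\X$ in any way, but not on $Y$ or $\lambda$. The preconditioned Lasso is
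\begin{equation}\label{lasso}
\hat\beta(\lambda)\in\arg\min_{b\in\R^p}\ \tfrac12\|FY-F\X b\|_2^2+\lambda\|b\|_1,\qquad\lambda>0.
\end{equation}
The solution need not be unique, but the fit $\X\hat\beta(\lambda)$ is unique, continuous and piecewise linear in $\lambda$ \citep{tibshirani}.

\begin{definition}
Let $K(\X,Y,F)$ be the number of linear pieces of $\lambda\mapsto\X\hat\beta(\lambda)$. Call $F$ \textbf{backward} for $\X$ if, for every $Y$, the solutions can be chosen so that the support of $\hat\beta(\lambda_2)$ is contained in the support of $\hat\beta(\lambda_1)$ whenever $\lambda_1<\lambda_2$.
\end{definition}

Any algorithm that traces the path piece by piece takes at least $K$ steps. Part (i) of the next lemma is the usual optimality condition \citep{tibshirani,mairal}, applied to $(F\X,FY)$.

\begin{lemma}\label{kkt}
Let $Q=(F'F)^{-1}$.
\begin{enumerate}
\item[(i)] A vector $b$ solves \eqref{lasso} if and only if $Y-\X b=\lambda Qu$, where $c=\X'u$ satisfies $\|c\|_\infty\le1$ and $c_j=\sign(b_j)$ whenever $b_j\ne0$. The solution is unique if the columns with $|c_j|=1$ are linearly independent.
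\item[(ii)] For any choice of solutions, $K(\X,Y,F)$ is at most the number of distinct vectors $\sign(\hat\beta(\lambda))$.
\end{enumerate}
\end{lemma}

Write $(x)^+=\max(x,0)$. Let $t_\lambda(x)=\sign(x)(|x|-\lambda)^+$ be soft thresholding, and let $\psi(x)=x-t_1(x)$ be clipping to $[-1,1]$. The Appendix contains the proofs.

\section{Absorbing one extra column}

For a diagonal matrix $W$ with entries $w_j>0$, define the \emph{weighted Puffer} preconditioner
\[F_W=(\X W\X')^{-1/2}.\]
The choice $W=I$ gives the Puffer transformation of \citet{jia}. Let the columns of $Z\in\R^{p\times(d-1)}$ span the null space of $\X$, and call its rows $z_j'$. Let $\beta^0$ be any solution of $\X\beta^0=Y$, for example the limit of the ridge estimator as its penalty vanishes.

\begin{lemma}\label{huber}
With $F=F_W$, the solutions of \eqref{lasso} are the vectors $\hat\beta_j=t_{\lambda w_j}(\beta_j^0+z_j'\theta)$, where $\theta\in\R^{d-1}$ satisfies
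\begin{equation}\label{score}
\sum_j z_jc_j=0,\qquad c_j=\psi\left(\frac{\beta^0_j+z_j'\theta}{\lambda w_j}\right).
\end{equation}
This $c$ is the vector in Lemma \ref{kkt}.
\end{lemma}

So the preconditioned Lasso still thresholds a least squares solution, but that solution now moves with $\lambda$. Equation \eqref{score} is a Huber regression with $p$ observations and $d-1$ parameters. Lemma \ref{huber} is a form of the known correspondence between $\ell_1$ penalties and Huber's loss \citep{gannaz,she}; see \citet{chernozhukov} for a ridge version. \citet{clark} trace Huber's estimator as its tuning constant varies.

When $p=n+1$, the matrix $Z$ is a single vector $z$. The weights $w_j=|z_j|$ then turn \eqref{score} into a location problem.

\begin{theorem}\label{one}
Let $p=n+1$. Set $w_j=|z_j|$ if $z_j\ne0$, and $w_j=1$ otherwise.
\begin{enumerate}
\item[(a)] $F_W$ is backward for $\X$. For every $Y$, the solutions can be chosen so that each $|\hat\beta_j(\lambda)|$ is nonincreasing, and $K(\X,Y,F_W)\le p+1$.
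\item[(b)] Let $\beta\neq0$ have support $S$, and put $G=(F_W\X)'(F_W\X)$. The Irrepresentable Condition
\[G_{SS}\text{ is invertible and }\ \|G_{S^cS}G_{SS}^{-1}\sign(\beta_S)\|_\infty<1\]
holds if and only if $\beta$ is the unique minimizer of $\|b\|_1$ subject to $\X b=\X\beta$.
\end{enumerate}
In contrast, for every $n\ge2$ and $p\ge n+2$, there is a design for which no preconditioner is backward.
\end{theorem}

The path in part (a) has a classical description. The OLS fits that omit one variable all lie on the line $\beta^0+z\theta$. As $\lambda$ grows, an interval on this line expands, and variable $j$ is eliminated when the interval reaches the fit that omits $j$.

Part (b) concerns the condition that governs sign consistency \citep{zhao}. Under any preconditioner, that condition forces $\beta$ to be the unique $\ell_1$ minimizer \citep{fuchs}, which in general is a weaker requirement \citep{tardivel}. Thus $F_W$ satisfies the Irrepresentable Condition for every $\beta$ for which any preconditioner does.

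\section{Counting the steps after the Puffer transformation}

\begin{theorem}\label{puffer}
For every $\X$, $Y$ and $W$,
\[K(\X,Y,F_W)\le\sum_{i=0}^d\binom{2p}{i}\le\left(\frac{2ep}{d}\right)^d.\]
If $p\ge3d$, then there are $\X$ and $Y$ for which the Puffer transformation $F_I$ gives
\[K(\X,Y,F_I)\ge\left(\left\lfloor\frac pd\right\rfloor-2\right)^d.\]
\end{theorem}

For $p\ge4d$ the lower bound is at least $(p/(3d))^d$, so the two bounds agree up to the constant in the base. For fixed $d$ the worst case has exact order $p^d$: each extra column multiplies it by $p$. In particular, the weights in Theorem \ref{one} matter. Without them, one extra column can already produce order $p^2$ steps.

The upper bound does not extend to the generalized Puffer transformation $F_\tau=(\X\X'+\tau I)^{-1/2}$ of \citet{rohe} when $\tau>0$. That transformation sends each singular value $s$ to $s/\sqrt{s^2+\tau}$, so every invertible matrix of norm less than one has the form $F_\tau\X$. This includes a rescaled copy of the design of \citet{mairal}.

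\section{Allowing every preconditioner}

Theorem \ref{one} shows that a preconditioner tailored to the design can beat the Puffer transformation. A general preconditioner has $n(n+1)/2$ effective parameters, and one might hope that they always suffice for a short path. They do not.

\begin{theorem}\label{all}
Let $d\ge16$ and $n\ge18d$. There is a design $\X$, with columns of unit length, such that for every preconditioner $F$ there is a response $Y$ with
\[K(\X,Y,F)\ge\left(\left\lfloor\frac n{6d}\right\rfloor-1\right)^{\lfloor d/2\rfloor-7}.\]
At least this many different supports occur at values of $\lambda$ where the solution is unique. Moreover, if $F$ is random, with any distribution, then there is a nonrandom $Y$ for which these conclusions hold with probability at least $n^{-2}$.
\end{theorem}

Taking $n=18d$ gives $p<1.06\,n$ and at least $2^{\lfloor n/36\rfloor-7}$ models on the path. Together, Theorems \ref{puffer} and \ref{all} give
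\[\log\ \max_{\X}\ \min_F\ \max_Y\ K(\X,Y,F)=\Theta\big(d\log(p/d)\big)\qquad\text{for }16\le d\le n/18.\]
On this scale the Puffer transformation is minimax optimal.

Both lower bounds compose sawtooth functions, so that the number of oscillations multiplies from one layer to the next. This device is familiar from deformed products of polytopes \citep{amenta,rorig} and from deep networks \citep{telgarsky}. The difficulty in Theorem \ref{all} is that $F$ is chosen after the design and can be arbitrarily ill conditioned. The proof uses the fact that every quadratic form has, at some vertex of a simplex, an edge along which its slope is comparable to its curvature in the relevant directions. The design is wired so that whichever edge this is can drive the sawtooth.

\section{Discussion}

The resemblance between the preconditioned Lasso and backward elimination can be made exact for all designs precisely when $p\le n+1$. Past that point, preconditioning gives a path of polynomial length for every design if $p-n$ stays bounded. If $p-n\to\infty$ within the range of Theorem \ref{all}, no rule for choosing the preconditioner does so.

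It is essential that $F$ not depend on $Y$. Given $Y\ne0$, let $u^*$ maximize $Y'u$ subject to $\|\X'u\|_\infty\le1$. Since $Y'u^*>0$, some positive definite $Q$ has $Qu^*=Y$. The corresponding fit is $(1-\lambda)^+Y$, which has two pieces. However, finding $u^*$ amounts to solving the linear program at the end of the path.

The theorems leave the best exponent undetermined. For fixed $d\ge16$, the minimax number of steps lies between the orders $p^{\lfloor d/2\rfloor-7}$ and $p^d$, and Theorem \ref{one} shows that $p^d$ is not the answer when $d=2$. The lower bounds also use very unequal scales, so they say nothing about typical designs. Finally, right preconditioners, which change the penalty, are not considered here.

\appendix
\section{}

\noindent\textbf{Proof for Lemmas \ref{kkt}(ii) and \ref{huber}}
\begin{proof}
For a fixed sign vector, the conditions in Lemma \ref{kkt}(i) define a convex set of triples $(b,\lambda u,\lambda)$. So if solutions at two values of $\lambda$ have the same signs, the fit is affine between those values. Hence $(0,\infty)$ is covered by intervals on which the fit is affine, one for each sign vector. This proves Lemma \ref{kkt}(ii).

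For $F_W$ we have $Q=\X W\X'$, so $Y-\X b=\lambda Qu$ becomes $\X(b+\lambda Wc)=Y$. That is, $b+\lambda Wc=\beta^0+Z\theta$ for some $\theta$. Given $\theta$, the only pair $(b,c)$ that satisfies this equation and the sign conditions is the one in Lemma \ref{huber}. Finally, $c$ has the form $\X'u$ if and only if $Z'c=0$.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{one}}
\begin{proof}
\emph{Part (a).} If $z_j=0$, then $\hat\beta_j=t_\lambda(\beta_j^0)$. Otherwise put $a_j=-\beta_j^0/z_j$. By Lemma \ref{huber}, $\hat\beta_j=z_jt_\lambda(\theta-a_j)$, where $\Psi(\theta-\lambda,\theta+\lambda)=0$ and
\[\Psi(\alpha,\omega)=\sum_{j:z_j\ne0}|z_j|\,\psi\left(\frac{\alpha+\omega-2a_j}{\omega-\alpha}\right),\qquad\alpha<\omega.\]
The factor $\psi(\cdot)$ equals $1$ for $a_j\le\alpha$, equals $-1$ for $a_j\ge\omega$, and is linear in $a_j$ between them. So $\Psi$ is nondecreasing in each argument. The continuous function $\theta\mapsto\Psi(\theta-\lambda,\theta+\lambda)$ runs from $-\|z\|_1$ to $\|z\|_1$. Let $\theta(\lambda)$ be its largest zero, so that it is at most zero exactly when $\theta\le\theta(\lambda)$.

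Let $\lambda_1<\lambda_2$ and $[\alpha_i,\omega_i]=[\theta(\lambda_i)-\lambda_i,\theta(\lambda_i)+\lambda_i]$. Then
\[\Psi(\omega_1-2\lambda_2,\omega_1)\le\Psi(\alpha_1,\omega_1)=0,\qquad\Psi(\alpha_2,\alpha_2+2\lambda_1)\le\Psi(\alpha_2,\omega_2)=0.\]
The first inequality gives $\omega_1\le\omega_2$, and the second gives $\alpha_2\le\alpha_1$. So the intervals increase with $\lambda$. Therefore $|\hat\beta_j|=|z_j|\dist(a_j,[\alpha,\omega])$ is nonincreasing, and $\hat\beta_j$ keeps its sign until it vanishes. At most $p+1$ sign vectors occur, and Lemma \ref{kkt}(ii) bounds $K$.

\emph{Part (b).} Let $\sigma=\sign(\beta_S)$. The one-sided derivatives of $\theta\mapsto\|\beta+z\theta\|_1$ at zero show that $\beta$ is the unique minimizer if and only if $|z_S'\sigma|<\|z_{S^c}\|_1$. The matrix $G_{SS}$ is invertible if and only if $z_{S^c}\ne0$, so both conditions in (b) fail when $z_{S^c}=0$. Otherwise $G=\X'Q^{-1}\X$ shows that $c=G_{\cdot S}G_{SS}^{-1}\sigma$ equals $\X'u$, where $u$ minimizes $u'Qu$ subject to $\X_S'u=\sigma$. Since $u'Qu=c'Wc$, the vector $c$ minimizes $\sum_jw_jc_j^2$ subject to $z'c=0$ and $c_S=\sigma$. Thus
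\[c_j=-\sign(z_j)\,\frac{z_S'\sigma}{\|z_{S^c}\|_1}\qquad\text{for }j\notin S,\]
which proves (b).

\emph{The case $p\ge n+2$.} Let $\X$ be block diagonal with blocks
\[\begin{pmatrix}1&0&3/4&-3/8\\0&1&3/8&3/4\end{pmatrix}\quad\text{and}\quad I_{n-2},\]
with $p-n-2$ zero columns appended. The polytope $\{u:\|\X'u\|_\infty\le1\}$ is the product of an octagon and $[-1,1]^{n-2}$. At each vertex exactly $n$ columns have $|x_j'u|=1$, and they are linearly independent.

Suppose that $F$ is backward. We first show that every edge contains the minimizer of $u'Qu$ on the line through that edge. (Compare the perfectly centered polytopes of \citealp{fukuda}.) Suppose instead that an edge $[u_1,u_2]$ has $(u_1-u_2)'Qu_2>0$. Let $y_3,\dots,y_{n+1}$ be the signed columns $\pm x_j$ with $y'u=1$ along the edge. Let $y_1$ and $y_2$ be the additional ones at $u_1$ and $u_2$. Expand $-Qu_2=\sum_{j\ge2}\mu_jy_j$. The inner product with $u_1-u_2$ gives $\mu_2(y_2'u_1-1)<0$, so $\mu_2>0$.

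Put $Y=\delta y_1+\sum_{j\ge3}y_j$. For $\delta=0$ and a small $\lambda_2>0$, the vector $Y-\lambda_2Qu_2$ has positive coefficients in the basis $\{y_j:j\ne1\}$. Fix $\delta>0$ so small that this remains true. For a small enough $\lambda_1<\lambda_2$, the vector $Y-\lambda_1Qu_1$ has positive coefficients in the basis $\{y_j:j\ne2\}$. By Lemma \ref{kkt}(i), these expansions give the unique solutions at $\lambda_1$ and $\lambda_2$. On the edges used below, $y_1$ and $y_2$ come from different columns of $\X$, namely the first two. So a variable that is absent at $\lambda_1$ is present at $\lambda_2$. This contradiction proves the claim for those edges, which is all we need.

Let $g=(2,1)'$ and $h=(-1,2)'$. Two edges of the octagon are
\[E_1=\{\tfrac8{15}g+\alpha h\}\quad\text{and}\quad E_2=\{\tfrac8{15}h-\alpha g\},\qquad\tfrac1{15}\le\alpha\le\tfrac7{30}.\]
Apply the claim to $E_i\times\{s\}$ and $E_i\times\{-s\}$, where $s\in\{-1,1\}^{n-2}$. The minimizing $\alpha$ is affine in $s$, so it also lies in $[1/15,7/30]$ when $s=0$. If $Q_0$ is the leading $2\times2$ block of $Q$, then there are $\alpha_1,\alpha_2>0$ with
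\[h'Q_0(\tfrac8{15}g+\alpha_1h)=0\quad\text{and}\quad g'Q_0(\tfrac8{15}h-\alpha_2g)=0.\]
The first equation forces $g'Q_0h<0$ and the second forces $g'Q_0h>0$. So no backward $F$ exists.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{puffer}}
\begin{proof}
\emph{Upper bound.} By Lemma \ref{huber}, the signs of $\hat\beta$ are determined by which of the $2p$ open half-spaces $\pm(\beta_j^0+z_j'\theta)>\lambda w_j$ contain $(\theta,\lambda)\in\R^d$. Pick one point for each sign vector that occurs. Shrink the half-spaces slightly, so that these points keep their memberships and none is on a boundary. The points then lie in distinct cells of an arrangement of $2p$ hyperplanes in $\R^d$, and there are at most $\sum_{i\le d}\binom{2p}i$ cells. Now apply Lemma \ref{kkt}(ii).

\emph{A sawtooth.} Let $m=\lfloor p/d\rfloor-2$ and $k=d-1$. Say that a function changes sign $N$ times if it takes nonzero values of alternating sign at $N+1$ increasing points. Put $q_0=0$ and $\alpha_0=1/8$. For $1\le i\le m$, put $q_i=2i-1$ and $\alpha_i=(-1)^i/4$. Then
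\[g(x)=\sum_{i=0}^m\alpha_i(x-q_i)^+\quad\text{satisfies}\quad g(2i+1)=(-1)^i/8\quad\text{for }0\le i\le m.\]
Since $\alpha_i\ge-1/4$, there are $a_i>0$ with $a_i(a_i-1)=\alpha_i$. For $\delta\ge0$, define the convex function
\[\phi_\delta(x,y)=\frac{y^2}8+\frac12\sum_{i=0}^m\Big[\big(a_ix+(1-a_i)y-\delta a_iq_i\big)^+\Big]^2.\]
For $\delta>0$, its derivative in $y$ at $y=0$ is $-\delta g(x/\delta)$. Hence
\begin{equation}\label{tooth}
\sign\big(\arg\min_y\phi_\delta(x,y)\big)=\sign\big(g(x/\delta)\big).
\end{equation}

\emph{Composing sawtooths.} Consider the sum of $d$ terms
\[\Phi(\xi_0,\dots,\xi_k)=\sum_{l=1}^k\phi_{\delta_l}(\xi_{l-1},\xi_l)+\frac12\sum_{i=0}^m\big[(\xi_k-\delta_dq_i)^+\big]^2.\]
Fix $\xi_0=\nu\in[-1,1]$ and minimize over the other variables. Each partial sum is strongly convex in the free variables that it contains, uniformly in the parameters. So its minimizer is unique and is continuous in $\nu$ and the $\delta_l$. We choose $\delta_1,\dots,\delta_d>0$ in turn so that, at the minimizer of $\Phi$, the function $\nu\mapsto g(\xi_k/\delta_d)$ changes sign $m^d$ times.

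Suppose that, for the sum of the first $l$ terms, the minimizing $\xi_l$ changes sign $m^l$ times. This holds for $l=0$. Fix $m^l+1$ values of $\nu$ that witness it. Add the next term, at first with $\delta=\delta_{l+1}=0$. We claim that the signs of $\xi_l$ at these values do not change. This is trivial for $l=0$. For $l\ge1$, the old terms, minimized over $\xi_1,\dots,\xi_{l-1}$, give a strongly convex function $G(\xi_l)$. The new term, minimized over $\xi_{l+1}$ if $l<k$, gives a convex function $H$ with $0\le H(\xi_l)\le C\xi_l^2$. So $G$ and $G+H$ have the same one-sided derivatives at zero, and their minimizers have the same sign.

By continuity, for small $\delta>0$ these values of $\xi_l$ keep their signs and exceed $(2m+1)\delta$ in absolute value. Between two consecutive witnesses, $\xi_l/\delta$ therefore passes through $1,3,\dots,2m+1$, in increasing or decreasing order. So $g(\xi_l/\delta)$ changes sign $m^{l+1}$ times. If $l=k$, this is the goal. If $l<k$, Equation \eqref{tooth} shows that $\xi_{l+1}$ changes sign $m^{l+1}$ times, and the induction continues.

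\emph{Building the design.} Write $\Phi=\frac12\sum_{j=1}^Nr_j^2$, where $N=d(m+2)-1\le p-1$. Each $r_j$ is of one of two kinds. Either $r_j=y_j=\xi_l/2$, and we put $c_j^*=1/2$. Or $r_j=(y_j)^+$ for an affine function $y_j$ of $\xi$ whose linear coefficients sum to one, and we put $c_j^*=1$. Substituting $\xi_0=\nu$ and $\xi_l=\nu-\theta_l$ gives
\[y_j=c_j^*\nu-z_j'\theta-\gamma_j,\]
which defines $z_j\in\R^k$ and $\gamma_j\in\R$. For a large constant $\Lambda$, put
\[\beta_j^0=c_j^*\Lambda+\gamma_j\quad(j\le N),\qquad z_{N+1}=-\sum_{j\le N}c_j^*z_j,\qquad\beta_{N+1}^0=2\Lambda.\]
For $j>N+1$, put $z_j=0$ and $\beta_j^0=0$. The terms $\xi_l/2$ ensure that $Z$ has rank $k$. Let $\X$ be any $n\times p$ matrix whose null space is the column space of $Z$, and let $Y=\X\beta^0$.

Take $\lambda=\Lambda+\nu$, and let $\theta$ minimize $\Phi$. Then $\beta_j^0+z_j'\theta=c_j^*\lambda-y_j$ for $j\le N$, and $\theta$ and the $y_j$ are bounded independently of $\Lambda$. For large $\Lambda$, the vector $c$ in \eqref{score} therefore has $c_j=c_j^*-r_j/\lambda$ for $j\le N$, and $c_{N+1}=1$. Hence
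\[\sum_jz_jc_j=-\lambda^{-1}\sum_{j\le N}z_jr_j=\lambda^{-1}\nabla_\theta\Phi=0,\]
so Lemma \ref{huber} applies. The vector $\lambda c=\X'Q^{-1}(Y-\X\hat\beta)$ is affine on each piece of the fit. So is each $r_j=c_j^*\lambda-\lambda c_j$, and so is $g(\xi_k/\delta_d)$, which is a linear combination of the $r_j$. This function changes sign $m^d$ times, so there are at least $m^d$ pieces.
\end{proof}

\noindent\textbf{Proof for Theorem \ref{all}}
\begin{proof}
Let $L=\lfloor d/2\rfloor-3\ge5$ and $m=\lfloor n/(6d)\rfloor-1\ge2$. We must produce $m^{L-4}$ pieces. The number $\eta>0$ below is small and depends only on $n$ and $d$. Write $e_j$ for the coordinate vectors of $\R^n$ and $\one$ for their sum.

\emph{Step 1: the design.} We first define a nonnegative matrix $A\in\R^{(d-2)\times n}$ and a threshold $\epsilon_r$ for each row $r$.
\begin{itemize}
\item For $1\le l\le L$, \emph{layer} $l$ consists of two rows $(l,+)$ and $(l,-)$, each with threshold $\eta^{l+1}$.
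\item For each \emph{color} $\chi\in\{1,2\}$ there are two \emph{driver} rows $(0,\chi)$ and $(-1,\chi)$, with thresholds $\eta/4$ and $\eta/8$.
\end{itemize}
There is one column $(\chi,l,o,a)$ for each color $\chi$, layer $l$, integer \emph{source} $o$ with $\max(-1,l-6)\le o<l$, and $a\in\{0,\dots,m\}$. This column is the sum of the following contributions:
\begin{itemize}
\item in layer $l$, the entries $(2,1)$ if $a$ is even and $(1,2)$ if $a$ is odd;
\item if $o\ge1$, the entries $(1+ma,\ 1+m(m-a))$ in layer $o$;
\item if $o\le0$, the entry $1+ma$ in the driver row $(o,\chi)$;
\item the entry $\eta$ in both driver rows of color $\chi$.
\end{itemize}
This uses at most $12(m+1)L\le n$ columns. The remaining columns are zero and have no color. If $d$ is odd, add one more row, equal to the indicator of color 1, with threshold zero.

Let $h_1,\dots,h_{p-1}$ be the $n$ vectors $e_j$ followed by the $d-2$ vectors $A_r-\epsilon_r\one$, where $A_r'$ is row $r$ of $A$. For numbers $0<\kappa_j\le1/\|h_j\|_\infty$, define
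\[\X=[\,\one,\ \one-\kappa_1h_1,\ \dots,\ \one-\kappa_{p-1}h_{p-1}\,].\]
This matrix has rank $n$. If $\one'u=1$, $u\ge0$ and $Au\ge\epsilon$, then every entry of $\X'u$ lies in $[0,1]$. The entries equal to one are the first, and those for which $h_j'u=0$.

To obtain unit columns, write $\bar x=\one'x/n$. For small $\eta$, each $h_j$ is nonconstant and has $\bar h_j>0$. Define the Euclidean norm $\|x\|_*^2=\bar x^2+C\|x-\bar x\one\|_2^2$, and take $\kappa_j=2\bar h_j/\|h_j\|_*^2$, which is admissible for large $C$. Every column of $\X$ then has $\|\cdot\|_*=1$. So $D\X$ has unit columns for some invertible $D$. Preconditioning $(D\X,DY)$ by $F$ is the same as preconditioning $(\X,Y)$ by $FD$, so it suffices to treat $\X$.

\emph{Step 2: a steep edge.} Fix $F$, and write $\|x\|_Q^2=x'Qx$. Let $v$ maximize $Q_{vv}$ among the colored indices, and let $\chi$ be the color that $v$ does not have. For $j$ of color $\chi$, put $\rho_j=(e_j-e_v)'Qe_v$. The inequality $Q_{jj}\le Q_{vv}$ says that
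\[0<\|e_j-e_v\|_Q^2\le-2\rho_j.\]
Let $i$ minimize $\rho_j$ over color $\chi$. Multiplying $F$ by a constant only rescales $\lambda$, so assume $\rho_i=-1$. Then $\|e_j-e_v\|_Q^2\le2$ for all $j$ of color $\chi$.

For any index $j$, define $g_j(u)=(e_j-e_v)'Qu$. Suppose that $u$ is a probability vector supported on $v$ and color $\chi$, with $u_v\ge3/4$. Cauchy--Schwarz gives $|g_j(u)-\rho_j|\le2(1-u_v)\le1/2$ for $j$ of color $\chi$. Thus
\begin{equation}\label{steep}
g_i(u)\le-1/2,\qquad|g_j(u)|\le3/2\quad\text{for all $j$ of color }\chi.
\end{equation}

\emph{Step 3: a chain of layers.} Discard each layer in which column $v$ or column $i$ of $A$ is nonzero. At most four are discarded. Call the others $l_1<\dots<l_M$, so $M\ge L-4$. Put $l_0=-1$ if column $i$ has source $0$, and $l_0=0$ otherwise. Then $l_s-l_{s-1}\le6$, so the \emph{chain columns}
\[[s,a]=(\chi,l_s,l_{s-1},a),\qquad1\le s\le M,\quad0\le a\le m,\]
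exist. They differ from $v$ and $i$. The \emph{working rows} are the driver row $(l_0,\chi)$ and the layers $l_1,\dots,l_M$. In the working rows, column $v$ vanishes, and column $i$ vanishes except for the entry $\eta$ in the driver row.

\emph{Step 4: vertices.} For each $s$, choose one even and one odd value of $a$. Let $B$ consist of these $2M$ chain columns together with $v$ and $i$. Seek $u$ supported on $B$, with $\one'u=1$ and with $A_r'u=\epsilon_r$ in each working row. This system is block triangular and has a unique solution. Solving for $s=M,\dots,1$ shows that both chosen coordinates at stage $s$ equal $\eta^{l_s+1}(1/3+O(\eta))>0$. The driver row then says that $\eta(1-u_v)$, plus a positive term of size $O(\eta^2)$, equals its threshold. Hence
\[u_v\ge3/4,\qquad u_i=\begin{cases}1/4-O(\eta)&\text{if }l_0=0,\\1/8-O(\eta)&\text{if }l_0=-1.\end{cases}\]
The implied constants depend only on $m$ and $L$. In particular, \eqref{steep} holds.

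Every other row has $A_r'u>\epsilon_r$. Indeed, both rows of a discarded layer have an entry of at least one in column $v$ or $i$. The driver rows of the color of $v$ have $A_r'u\ge3\eta/4$. If $l_0=0$, row $(-1,\chi)$ has $A_r'u\ge\eta u_i>\eta/8$. If $l_0=-1$, row $(0,\chi)$ has an entry of at least one in column $i$. The extra row for odd $d$ has the entry one in column $v$ or $i$.

So $\|\X'u\|_\infty\le1$, and exactly $1+(n-|B|)+(2M+1)=n$ columns of $\X$ have $|x_j'u|=1$. They are linearly independent, because the equations $x_j'u=1$ determine $u$. Different sets $B$ give different vectors $u$ and different sets of such columns.

\emph{Step 5: multipliers.} Define $\gamma\in\R^n$ by
\[\gamma_v=0,\qquad\gamma_i=\eta,\qquad\gamma_{[s,a]}=\Gamma_s+\tfrac12a^2+\tfrac12\mathbb I\{a\text{ even}\},\qquad\gamma_j=\Gamma\ \text{ otherwise}.\]
The constants $\Gamma_s$ and $\Gamma$ are chosen below. Let $\sigma_0$ be one of the $m^M$ odd multiples of $1/(2m^M)$ in $(0,1)$, and put $\sigma_s=\dist(m\sigma_{s-1},2\mathbb Z)$. Then $\sigma_s\in(0,1)$ is an odd multiple of $1/(2m^{M-s})$, and $m\sigma_{s-1}$ is not an integer. Form $B$ by choosing, at stage $s$, the two integers adjacent to $m\sigma_{s-1}$. If two starting values give the same $B$, the distance between their orbits is multiplied by $m$ at each stage. Both orbits end at $\sigma_M=1/2$, so the starting values are equal. We thus obtain $m^M$ different sets $B$.

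Let $u$ be the vector from Step 4, and set $\lambda=(1-\sigma_0)/|g_i(u)|\in(0,2]$. We seek $\pi\in\R^{d-2}$, positive on the working rows and zero elsewhere, such that
\begin{equation}\label{reduced}
R_j:=\gamma_j+\lambda\eta g_j(u)-(A'\pi)_j\quad\text{is zero for $j\in B$ and positive for $j\notin B$.}
\end{equation}
The equation $R_v=0$ is automatic. The equation $R_i=0$ says that the entry of $\pi$ in the driver row is $\sigma_0$. Put $\pi_0^+=\sigma_0$ and $\pi_0^-=0$. Write $\pi_s^\pm$ for the entries in layer $l_s$, and $\Delta_s=\pi_s^+-\pi_s^-$. Completing the square gives
\begin{equation}\label{square}
R_{[s,a]}=\tfrac12(a-m\Delta_{s-1})^2+C_s+E_{s,a}-
\begin{cases}2\pi_s^++\pi_s^--\tfrac12&a\text{ even},\\ \pi_s^++2\pi_s^-&a\text{ odd}.\end{cases}
\end{equation}
Here
\[C_s=\Gamma_s-\tfrac12m^2\Delta_{s-1}^2-\pi_{s-1}^+-(1+m^2)\pi_{s-1}^-,\qquad E_{s,a}=\eta\big(\lambda g_{[s,a]}(u)-\sigma_0\big).\]
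By \eqref{steep}, $|E_{s,a}|\le4\eta$, whatever $F$ is. The equations $R_j=0$ for $j\in B$ determine $\pi_s^\pm$ for $s=1,\dots,M$ in turn.

First replace every $E_{s,a}$ by zero, and suppose inductively that $\Delta_{s-1}=\sigma_{s-1}$. The chosen even and odd integers are at distances $\sigma_s$ and $1-\sigma_s$ from $m\Delta_{s-1}$. Subtracting their equations gives
\[\Delta_s=\tfrac12+\tfrac12\sigma_s^2-\tfrac12(1-\sigma_s)^2=\sigma_s.\]
Adding them gives $3(\pi_s^++\pi_s^-)\ge2C_s$. So both $\pi_s^\pm$ are positive if $\Gamma_s$ is large enough in terms of $m$ and $\Gamma_1,\dots,\Gamma_{s-1}$. Any other $a$ is strictly farther from $m\sigma_{s-1}$ than the chosen integer of the same parity, so $R_{[s,a]}>0$ by \eqref{square}.

These error-free systems involve neither $F$ nor $\eta$. There are finitely many of them, and their solutions vary continuously when the $E_{s,a}$ are restored. So for small $\eta$, depending only on $m$ and $L$, all the strict inequalities persist. This proves \eqref{reduced} for $v$, $i$ and the chain columns. Since $u$, $\lambda$ and $\pi$ do not depend on $\Gamma$, it holds for the other columns, and for all $\sigma_0$ at once, when $\Gamma$ is large enough in terms of $F$.

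\emph{Step 6: the response.} Put $Y=(\Gamma^2\one-\gamma)/\eta$, which does not depend on $\sigma_0$. By the definition of $R$,
\[\eta(Y-\lambda Qu)=\big(\Gamma^2-\lambda\eta\,e_v'Qu-\epsilon'\pi\big)\one-\sum_{j\notin B}R_je_j-\sum_{r\text{ working}}\pi_r(A_r-\epsilon_r\one).\]
In both sums, substitute $-h_j=\big((\one-\kappa_jh_j)-\one\big)/\kappa_j$. This writes $Y-\lambda Qu$ as a combination of the $n$ columns found in Step 4. The coefficient of $\one$ is $(\Gamma^2-O(\Gamma))/\eta$, and the other coefficients are positive by \eqref{reduced}. For large $\Gamma$, Lemma \ref{kkt}(i) shows that these coefficients form the unique solution at $\lambda$, and that its support is those $n$ columns.

The coefficients remain positive for nearby values of $\lambda$, with the same $u$. So the fit equals $Y-\lambda Qu$ on an interval. Different sets $B$ give different supports and different slopes $-Qu$. Hence there are at least $m^M\ge m^{L-4}$ supports and at least as many pieces.

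Finally, $Y$ depends only on the pair $(v,i)$ and on $\Gamma$, and for each $F$ every sufficiently large $\Gamma$ works. If $F$ is random, some pair $(v,i)$ has probability at least $1/(n(n-1))>n^{-2}$. Fixing that pair and a large enough $\Gamma$ proves the last statement.
\end{proof}

\end{document}
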